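\documentclass[11pt]{amsart}

\usepackage{amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\MRCA}{\operatorname{MRCA}}

\title{A short proof that expected STAR distances fit the species tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The STAR method estimates a species tree by averaging distances derived from the depths of nodes in rooted gene trees. Allman, Degnan, and Rhodes showed that under the multispecies coalescent the expected distances, for this method and its generalizations, are those of an ultrametric tree with the topology of the species tree. We give a simpler proof, which constructs the node heights of that tree directly. It rests on one inequality for one pair of taxa, does not use the 3-point condition, and makes no distinction between binary and non-binary species trees.
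\end{abstract}

\maketitle

\section{Introduction}

Because of incomplete lineage sorting, genes sampled from the same species need not share a genealogy. The multispecies coalescent \citep{RY} describes this variation, and makes it possible to ask whether a summary of many gene trees converges to the species tree. One of the simplest summaries is the STAR method of \citet{Liu}. It numbers the nodes of each rooted gene tree according to their depth, converts the numbers to distances between taxa, and builds a tree from the averaged distances.

The method is justified by a theorem of \citet[Theorem 3.2]{ADR}: for any non-increasing, non-constant numbering, the expected distances exactly fit the species tree topology, ultrametrically. This also implies the consistency of the NJ$_{st}$ method of \citet{LY} for unrooted gene trees \citep{USTAR}. For distances based on coalescence times, a result of this kind can be proved by following two lineages and ignoring the rest \citep{DNR}. The depth of a node, however, is affected by all the other lineages.

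The proof of \citet{ADR}, which is the simplest we know of in the literature, verifies the 3-point condition. For each rooted triple $((i,j),k)$ of the species tree, the expected distances are split into two sums, according to whether the lineages from $i$ and $j$ coalesce before they can meet the one from $k$. Comparing the sums gives $D(i,j)<D(i,k)$. A second splitting gives $D(i,k)=D(j,k)$, and a third argument deals with unresolved triples. The characterization of ultrametrics \citep{SS} then supplies the tree. \citet{Kreidl} had earlier treated NJ$_{st}$ by a similar splitting, with the 4-point condition.

\medskip

Here we build the tree instead of testing for it. The height of a species tree node $w$ is defined as the expected number of the gene tree node at which two lineages reaching $w$ coalesce. It does not matter how these two lineages are selected, and for any two genes sampled below $w$ they can be selected so as to carry both. The one inequality that results replaces the three comparisons above, and it also bounds the edge lengths of the fitted tree from below.

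The probabilistic ingredient, exchangeability of lineages, is the same as in the earlier proofs, and conditioning on the lineages present at a node is a standard device \citep[see, e.g.,][]{splits}. The selection was suggested by the ordering of lineages by their least labels, as in the look-down construction of \citet{DK}, where the first two lineages always carry the first two genes. No result from these works is assumed in the proof.

\section{STAR node numbering schemes}

Let $\mathcal X$ be a set of $n$ taxa, with one gene sampled from each. As in \citet{ADR}, the genes from taxa $i,j$ are called $I,J$. A gene tree $T$ is a rooted binary topological tree on these genes, and the \emph{depth} of a node is the number of edges separating it from the root. Internal nodes have depth at most $n-2$. This value is attained by the cherry of a \emph{caterpillar}, the tree formed when the remaining genes join an initial pair one at a time.

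A \emph{node numbering sequence} is a list of real numbers
$$a_0\ge a_1\ge\dots\ge a_{n-2}\ge 0,\qquad\text{with } a_0>a_{n-2}.$$
It gives each internal node $x$ of depth $d$ the number $a(x)=a_d$, so numbers never decrease toward the root. The distance matrix of $T$ has zero diagonal, and entries
$$D_T(i,j)=2\,a(\MRCA(I,J))\qquad (i\ne j),$$
where $\MRCA$ denotes the most recent common ancestor. The original STAR method uses $a_d=n-d$.

\begin{rmk}
\citet{ADR} append a term $a_{n-1}=0$ and ask for one strict inequality. Read literally, this also admits $a_0=\dots=a_{n-2}>0$, although the caption of their Figure 1 calls for two distinct terms. For a constant sequence, every off-diagonal entry of every $D_T$ is $2a_0$. The conclusion of the theorem is then trivial for a star species tree and false for any other, so nothing is lost by requiring $a_0>a_{n-2}$.
\end{rmk}

\section{Consistency of node numbering schemes}

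A species tree $\sigma=(\psi,\lambda)$ consists of a rooted tree $\psi$ with leaf set $\mathcal X$, in which every internal node has two or more children, and lengths $\lambda_e$ for its internal edges.

\begin{defn}
A matrix indexed by $\mathcal X$ \emph{strongly fits $\psi$ ultrametrically} if it is the matrix of leaf-to-leaf distances for some choice of positive edge lengths on $\psi$ that puts all leaves equally far from the root.
\end{defn}

In the multispecies coalescent, a lineage starts at each leaf of $\psi$ and moves toward the root. Each pair of lineages in the same edge coalesces at rate 1, and the lineages that reach a node are pooled. Above the root the process runs until one lineage is left. The coalescent events form the gene tree $T$, and a lineage is said to \emph{carry} the genes descended from it.

These rules take no notice of which genes a lineage carries. Hence, given everything that happens in the edges below a node $w$, the law of the remaining coalescent events is unchanged by permuting the lineages that reach $w$. This is the \emph{exchangeability} of lineages.

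\smallskip

We can now state and prove the theorem.

\begin{thm}[\citealp{ADR}]\label{thm:main}
Let $T$ arise from the multispecies coalescent on a species tree $\sigma=(\psi,\lambda)$, binary or not, with all $\lambda_e\in(0,\infty)$. For any node numbering sequence, $D=\EE_\sigma(D_T)$ strongly fits $\psi$ ultrametrically.
\end{thm}

\begin{proof}
At least two lineages reach any internal node $w$ of $\psi$. Select two of them, by any rule that looks only below $w$. Let $M$ be the node of $T$ at which they coalesce, and set
$$h(w)=\EE_\sigma(a(M)).$$
The depth of $M$ involves no event below $w$, so by exchangeability $h(w)$ is the same for every rule. It is positive, since $M$ is the root of $T$ with positive probability.

Given distinct taxa $i,j$ below $w$, select the two lineages so that between them they carry $I$ and $J$. (If one lineage carries both, the second is arbitrary.) Then $M$ is a common ancestor of $I$ and $J$, so $D_T(i,j)\le 2a(M)$, and therefore
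\begin{equation}\label{eq:key}
D(i,j)\le 2h(w).
\end{equation}

If $w=\MRCA(i,j)$, then $I$ and $J$ reach $w$ separately, so $M=\MRCA(I,J)$ and \eqref{eq:key} is an equality. If $w$ is higher, \eqref{eq:key} is strict. Indeed, with positive probability $I$ and $J$ coalesce below $w$, nothing else coalesces below the root of $\psi$, and the other lineages then join theirs one at a time, the second selected lineage last. On this event $D_T(i,j)=2a_{n-2}<2a_0=2a(M)$.

Thus $D(i,j)=2h(\MRCA(i,j))$ and, since every internal node is the MRCA of two taxa, $h$ increases strictly toward the root. Placing the leaves of $\psi$ at height $0$ and each internal node $w$ at height $h(w)$ gives the required tree.
\end{proof}

Statistical consistency follows in the usual way.

\begin{cor}
In the setting of Theorem \ref{thm:main}, suppose a tree selection method returns $\psi$ on some neighborhood of each matrix that strongly fits $\psi$ ultrametrically. Applied to the average of $D_T$ over $N$ independent gene trees, it returns $\psi$ with probability tending to $1$ as $N\to\infty$.
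\end{cor}

\begin{proof}
By the law of large numbers, the average converges in probability to $D$.
\end{proof}

The comparison behind \eqref{eq:key} also shows how well each edge is resolved.

\begin{cor}\label{cor:edge}
Let $b=\min_{1\le d\le n-2}(a_{d-1}-a_d)$. If an internal edge $e$ of $\psi$ joins $v$ to its parent $w$, then its length in the fitted tree satisfies
$$h(w)-h(v)\ge b\,(1-\exp(-\lambda_e)).$$
\end{cor}

\begin{proof}
Take $i,j$ with $\MRCA(i,j)=v$, and select lineages at $w$ as above. Then $h(w)-h(v)$ is the expectation of the non-negative quantity $a(M)-a(\MRCA(I,J))$. With probability $1-\exp(-\lambda_e)$ the genes $I$ and $J$ coalesce within $e$. In that event $M$ is a proper ancestor of $\MRCA(I,J)$, and the quantity is at least $b$.
\end{proof}

\begin{ex}
Let $\psi=((i,j),k)$, with root $w$ and other internal node $v$, and put $p=\exp(-\lambda_e)$ for the edge $e$ between them. Three lineages reach $w$ with probability $p$, and a selected pair of them is then the first to coalesce with probability $1/3$. Hence
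$$h(w)=a_0-\tfrac13\,p\,(a_0-a_1),\qquad h(v)=a_1+\tfrac23\,p\,(a_0-a_1).$$
The difference is $(a_0-a_1)(1-p)$, so the bound in Corollary \ref{cor:edge} is attained.
\end{ex}

\begin{rmk}
Neither the formula $D(i,j)=2h(\MRCA(i,j))$ nor Corollary \ref{cor:edge} needs the $\lambda_e$ to be finite. If $a_0>\dots>a_{n-2}>0$, then $b>0$ and $h(w)\ge a_{n-2}>0$, so the fit remains strong for all $\lambda_e\in(0,\infty]$. This recovers the first assertion of Theorem 3.5 of \citet{ADR}.
\end{rmk}

\section{Discussion}

Each hypothesis on the numbering has one job in the proof. That numbers depend only on depth makes $h(w)$ independent of the selection. This step fails for the numbering by descendant counts, which \citet{ADR} showed can give the wrong tree, because the count at $M$ depends on how many genes the selected lineages carry. Monotonicity of the numbers gives \eqref{eq:key}. The condition $a_0>a_{n-2}$ makes the edge lengths positive.

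The caterpillar used for strictness cannot be avoided. As Example 3.4 of \citet{ADR} points out, the sequence $2,\dots,2,1$ draws information from no other gene tree. Beyond exchangeability, the positive probability of such histories is all that the proof asks of the coalescent. No rate or gene tree probability is computed, so the argument applies unchanged when, for instance, population sizes vary along the edges of the species tree.

\end{document}
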